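# The Exact Price of Signed Unbounded Losses in Adversarial Multi Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-negative losses of any size, Exp3 on $n$ arms has regret at most $\frac{N}{2\eta}+\frac{\eta}{2}L_2$, where $N=2\log n$ and $L_2=\sum_{t=1}^T\|l_t\|_2^2$. The local-norm inequality of Putta and Agrawal for the log-barrier gives a bound of this form for losses of either sign, but with $N\approx n\log(T/n)$. We determine the smallest $N$ that any player can achieve. As $T/n\to\infty$, uniformly in $n\ge2$, it is $(\tau+o(1))(n-1)\log(T/n)$. Here $\tau=1/4$ for oblivious adversaries, $\tau=1/2$ for pseudo-regret against adaptive adversaries, and $\tau=1$ for expected regret against adaptive adversaries. So both the factor $n$ and the logarithm of the log-barrier are necessary, and plain log-barrier FTRL attains the optimal constant for pseudo-regret. It follows that if each loss has second moment at most one, with arbitrary dependence, the oblivious minimax regret is $(\frac12+o(1))\sqrt{n(n-1)T\log(T/n)}$. We obtain the exact constants for every moment $q\in(1,2]$.

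## 1 Introduction

In the adversarial Multi Armed Bandit (MAB) problem, a player faces $n\ge 2$ arms for $T$ rounds. In round $t$ the adversary fixes $l_t\in\mathbb R^n$, and the player pulls an arm $i_t$ and learns only $l_t(i_t)$. The adversary, which may randomize, also names a comparator arm $I$ that is hidden from the player. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(l_t(i_t)-l_t(I)\big).$$
We distinguish three types of adversary.

- An **oblivious** adversary draws all the losses and $I$ before the game.
- A **committed** adversary draws $I$ before the game, but $l_t$ may depend on $i_1,\dots,i_{t-1}$. This corresponds to pseudo-regret.
- An **adaptive** adversary also lets $l_t$ depend on the past, and names $I$ after the game.

Putta and Agrawal (2022) study bounds that hold for all real losses and depend on their norms. Their main tool is a local-norm bound on the stability of the log-barrier that needs no condition on the size or sign of the loss. Used with a constant learning rate and no forced exploration, it gives
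$$R_T\le \frac{N}{2\eta}+\frac\eta2L_2\qquad\text{for all }l_1,\dots,l_T\in\mathbb R^n,$$
with $N\approx n\log(T/n)$. For non-negative losses, Exp3 satisfies the same inequality with $N=2\log n$ (see Bubeck and Cesa-Bianchi, 2012). For bounded losses, the minimax regret $\Theta(\sqrt{nT})$ has no logarithm at all (Auer et al., 2002; Audibert and Bubeck, 2009). One might therefore attribute the term $n\log(T/n)$ to the choice of regularizer. *What is the smallest $N$ for which any player satisfies this inequality?*

We treat general exponents. Let $q>1$, $r=q/(q-1)$ and $L_q=\sum_t\|l_t\|_q^q$. For each type of adversary, let $N_q(n,T)$ be the infimum of the numbers $N$ for which some player guarantees
$$R_T\le\frac{N}{r\eta}+\frac{\eta^{q-1}}{q}\,\mathbb E L_q \tag{1}$$
against every adversary of that type with $\mathbb EL_q<\infty$. Multiplying the observed losses by $\eta$ turns a player for the value $1$ into a player for the value $\eta$, and conversely. So $N_q$ does not depend on $\eta$.

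### 1.1 Our Contributions

For $q\in(1,2]$ we prove that $N_q(n,T)=(\tau+o(1))(n-1)\log(T/n)$, with $\tau$ as in the table. We also deduce the minimax regret under a moment constraint. For $\mathbb E\|l_t\|_2^2\le n$ it is $(c+o(1))\sqrt{n(n-1)T\log(T/n)}$.

| Adversary | $\tau$ | $\tau$ for $q=2$ | $c$ |
|---|---|---|---|
| Oblivious | $1/r^2$ | $1/4$ | $1/2$ |
| Committed | $1/r$ | $1/2$ | $1/\sqrt2$ |
| Adaptive | $q-1$ | $1$ | $1$ |

The lower bounds apply to all players, even with two arms. We know of no earlier lower bound on $N_2$ that grows with $T$.

The committed constant is attained by Follow The Regularized Leader (FTRL) with the log-barrier, without clipping or forced exploration. For the other two constants we give a new algorithm.

Finally, we show that $q=2$ is a threshold. For fixed $n$, a bound on any higher moment restores the rate $\sqrt T$ against oblivious adversaries.

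The results are asymptotic in $T/n$, and our players are tuned to $T$ and $\eta$.

### 1.2 Related Work

**Scale-Free Regret.** Hadiji and Stoltz (2020) obtain regret $O(L_\infty\sqrt{nT\log n})$, where $L_\infty=\max_t\|l_t\|_\infty$, and Chen and Zhang (2024) remove the logarithm. Putta and Agrawal (2022) obtain $\tilde O(\sqrt{nL_2}+L_\infty\sqrt{nT})$ and $\tilde O(\sqrt{nL_2}+L_\infty\sqrt{nL_1})$. Chen and Zhang (2023) improve the norms in these bounds. Under a second moment constraint, $L_\infty\sqrt{nT}$ can be linear in $T$. Our lower bounds hide rare large gains in a seldom pulled arm, as do those of Hadiji and Stoltz. We apply this device across many time scales and optimize the sizes of the gains.

**Data-dependent Regret.** For losses known to lie in $[-1,1]$, regret $O(\sqrt{L_2\log n}+n\log T)$ is possible (Bubeck et al., 2018; Tsuchiya et al., 2023). From Bubeck et al. we borrow the idea of adding the log-barrier to a second regularizer.

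**Heavy Tails.** In heavy-tailed bandits, every loss is freshly drawn from a distribution with bounded $q$-th moment. The rate is $n^{1/r}T^{1/q}$ up to logarithms (Bubeck et al., 2013; Huang et al., 2022; Cheng et al., 2024). Our moment constraint is unconditional and permits any dependence between rounds. This changes the rate in both $n$ and $T$, and our lower bounds do not apply to their model.

**The Log-Barrier.** Dai et al. (2023) also prove a stability bound for arbitrary losses. Lemma 4 below is a scalar relative of the log-determinant inequalities of Zimmert and Lattimore (2022) and Liu et al. (2023), and we do not claim it as new. Foster et al. (2020) show that the log-barrier exactly solves a one-round minimax problem, whose value has no logarithm.

**Negative Regret.** Terms proportional to $-\max_t1/p_t(I)$ are used by Agarwal et al. (2017) and Lee et al. (2020). The ratchet of Section 5 is a form of the hedged FTRL of Foster et al. (2020). The new steps in our upper bounds are the restart rule and the sharp inequalities of Lemmas 7 and 8.

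### 1.3 Organization

Section 2 presents the algorithm and the main theorems, and Section 3 collects preliminaries. Section 4 bounds the stability term, and Section 5 analyzes the full-information strategy. Sections 6 and 7 prove the upper and lower bounds of Theorem 1. The appendices contain a martingale estimate and the proofs of Theorems 2 and 3.

### 1.4 Notation

We write $\Delta_n$ for the simplex, $\mathbf 1^i$ for its $i$-th vertex, $\mathbf 1$ for the all-ones vector, and $x_+=\max(x,0)$. Throughout,
$$\Lambda=\log(T/n).$$
The symbol $o(1)$ refers to $T/n\to\infty$ with $q$ fixed, uniformly in $n$. The $\sigma$-field $\mathcal F_t$ contains everything determined just before $i_t$ is drawn, including $l_t$. A process is *predictable* if its $t$-th term is $\mathcal F_t$-measurable.

## 2 Algorithm

**Sampling and Estimation.** The player draws $i_t$ directly from its iterate $p_t$. It uses the importance weighted estimate $\tilde l_t=\frac{l_t(i_t)}{p_t(i_t)}\mathbf 1^{i_t}$.

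**Full-information Strategy.** For a convex function $f$ and $a>0$, let $f_a$ equal $f$ on $(0,a]$ and equal the tangent of $f$ at $a$ on $[a,\infty)$. Given functions $f,g$ and inputs $v_1,v_2,\dots\in\mathbb R^n$, *ratcheted FTRL* starts from $p_1=a_1=\mathbf 1/n$ and sets
$$\Phi_t(y)=\sum_{i=1}^n\big[g(y(i))+f_{a_t(i)}(y(i))\big]+\sum_{j\le t}v_j^\top y,$$
$$p_{t+1}=\arg\min_{y\in\Delta_n}\Phi_t(y),\qquad a_{t+1}(i)=\min\big(a_t(i),p_{t+1}(i)\big).$$
For $f=0$ this is ordinary FTRL. In general, $f$ resists a fall of $p_t(i)$ to a new minimum, but does not slow its recovery. The player thereby keeps the lead it has built over arm $i$, and this lead pays for gains of arm $i$ that go unobserved.

**Restart.** The player monitors the local-norm sum $\sum_t p_t^\top\tilde l_t^2=\sum_t l_t(i_t)^2/p_t(i_t)$, whose mean is $\mathbb EL_2$. When this sum becomes large, it restarts with a much stronger log-barrier.

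> **Algorithm 1** (input $\tau$)
>
> Set $H=\Lambda^{1/10}$, $K=H^9$, $V=nH^{14}$ and $\tau'=(\tau+1/H)/(1-1/H)^2$.
>
> Replace every observed loss of absolute value above $H$ by $0$.
>
> **Phase 1.** Run ratcheted FTRL on the estimates $\tilde l_t$ with $g(x)=-2K\sqrt{nx}$ and $f(x)=g(x)-\tau'\log x$. Stop after the first round $\sigma$ with $\sum_{t\le\sigma}l_t(i_t)^2/p_t(i_t)>V$. If there is no such round, let $\sigma=T$.
>
> **Phase 2.** For the remaining rounds, run a fresh copy of ratcheted FTRL with $f(x)=g(x)=-H^2\log x$.

**Theorem 1.** *Let $q\in(1,2]$. Let $\tau$ be $1/r^2$, $1/r$ or $q-1$ for oblivious, committed or adaptive adversaries, respectively. Then*
$$N_q(n,T)=(\tau+o(1))\,(n-1)\log(T/n).$$
*After rescaling the losses, the upper bound is attained by log-barrier FTRL in the committed case and by Algorithm 1 in the other two.*

**Theorem 2.** *Let $q$ and $\tau$ be as in Theorem 1. Against adversaries with $\mathbb E\|l_t\|_q^q\le n$ for all $t$, the minimax regret is*
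$$(1+o(1))\,\big(\tau(n-1)\log(T/n)\big)^{1/r}(nT)^{1/q}.$$
*The same holds under the weaker constraint $\mathbb EL_q\le nT$. For oblivious adversaries it also holds under the stronger constraint that $\mathbb E|l_t(i)|^q\le1$ for all $t,i$.*

**Theorem 3.** *Let $q>2$ and let $T/n$ be large enough in terms of $q$. Against oblivious adversaries with $\mathbb E|l_t(i)|^q\le 1$ for all $t,i$, the minimax regret is $\Theta_q\big(\sqrt{nT}+nT^{1/q}\Lambda^{1/r}\big)$.*

## 3 Preliminaries

The **Bregman divergence** of a differentiable convex function $G$ is
$$\mathrm{Breg}_G(y\|p)=G(y)-G(p)-\nabla G(p)^\top(y-p).$$
Its **stability term** is
$$\Psi^G_p(v)=\sup_y\big[v^\top(p-y)-\mathrm{Breg}_G(y\|p)\big],$$
where $p$ and $y$ lie in the relative interior of $\Delta_n$.

The **log-barrier** is $F(p)=-\sum_i\log(np(i))$. Its divergence is $\sum_i d(y(i)/p(i))$, where $d(z)=z-1-\log z\ge0$. Bounding the logarithm by its tangent at $h$ gives
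$$d(z)\ge(1-1/h)z-\log h\qquad(h>0). \tag{2}$$

We call a quantity **negligible** if its expectation is at most $o(1)(n\Lambda+\mathbb EL_q)$, uniformly over adversaries. For the upper bounds in Theorem 1 it suffices to show that
$$R_T\le\frac{\tau(n-1)\Lambda}{r}+\frac{\mathbb EL_q}q+\text{negligible}. \tag{3}$$
Indeed, multiplying the observed losses by a suitable factor $1-o(1)$ then restores the coefficient $1/q$. This changes the other term only by a factor $1+o(1)$.

Let $\epsilon=(n/T)^{1/r}$ and $u=(1-\epsilon)\mathbf 1^I+\epsilon\mathbf 1/n$. Then
$$F(u)\le(n-1)\log(1/\epsilon)=(n-1)\Lambda/r.$$
Let $z_t$ be predictable with $|z_t(i)|\le|l_t(i)|$, let $\tilde z_t$ be its importance weighted estimate, and let $M=\sum_t(\tilde z_t-z_t)$. Since $\tilde z_t^\top p_t=z_t(i_t)$,
$$\sum_t\big(z_t(i_t)-z_t(I)\big)=\sum_t\tilde z_t^\top(p_t-u)+(1-\epsilon)M(I)+\frac\epsilon n\mathbf 1^\top M+\sum_tz_t^\top(u-\mathbf 1^I). \tag{4}$$
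The last two terms are negligible. The first of them has mean zero. By Hölder's inequality, the second is at most
$$2\epsilon\sum_t\|l_t\|_\infty\le2n^{1/r}L_q^{1/q}\le2\Lambda^{-1/r}(n\Lambda+L_q). \tag{5}$$

## 4 Local-norm bounds for the stability term

Putta and Agrawal prove that $d(y/x)\ge(y-x)^2/(2x)$ on $(0,1]^2$. On the simplex, mass that enters one coordinate must leave the others, and this removes the factor $2$.

**Lemma 4.** *For interior points $y,p$ of $\Delta_n$ and every arm $i$,*
$$\mathrm{Breg}_F(y\|p)\ge\frac{(y(i)-p(i))^2}{p(i)(1-p(i))}.$$

*Proof.* Put $a=y(i)/p(i)$ and $b=(1-y(i))/(1-p(i))$. Since $d$ is non-negative and convex,
$$\sum_{j\ne i}d\Big(\frac{y(j)}{p(j)}\Big)\ge\sum_{j\ne i}\frac{p(j)}{1-p(i)}\,d\Big(\frac{y(j)}{p(j)}\Big)\ge d(b).$$
Now $d(a)+d(b)=d(ab)+(a-1)(1-b)\ge(a-1)(1-b)$, which is the stated bound. ∎

**Lemma 5.** *Let $z\in\mathbb R$ and $v=z\mathbf 1^i/p(i)$.*

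*(a) For $c>0$ we have $p(i)\Psi_p^{cF}(v)\le z^2/(4c)$.*

*(b) For $q\in(1,2]$ we have $p(i)\Psi_p^{F/r}(v)\le|z|^q/q$.*

*(c) If $G(y)=-2K\sum_j\sqrt{ny(j)}$ and $|z|\le\frac12K\sqrt{np(i)}$, then $p(i)\Psi^G_p(v)\le2z^2/K$.*

*Proof.* Lemma 4, with $s=p(i)-y(i)$, gives $p(i)\Psi_p^{cF}(v)\le\sup_{|s|\le1}(zs-cs^2)$. This proves (a). Since $r\ge2$, we have $s^2\ge|s|^r$ on this range, and Young's inequality gives (b).

For (c), put $c=K\sqrt{np(i)}$ and $\sqrt{y(i)}=(1+w)\sqrt{p(i)}$. The $i$-th coordinate alone contributes $cw^2$ to the divergence. Hence
$$\Psi_p^G(v)\le\sup_w\big[-2zw-(c+z)w^2\big]=\frac{z^2}{c+z}\le\frac{2z^2}c.$$
Multiply by $p(i)$. ∎

## 5 Full-Information Ratcheted FTRL

Let $f$ and $g$ be convex and continuously differentiable on $(0,\infty)$. Assume that $g$ is strictly convex with $g'(0+)=-\infty$, so that all iterates are interior. Put $G(y)=\sum_ig(y(i))$.

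**Lemma 6.** *For all inputs, every $m\geq1$, every arm $I$ and every interior $u$ with $u(I)\ge1/n$,*
$$\sum_{t\le m}v_t^\top(p_t-u)\le\sum_i\big[(f+g)(u(i))-(f+g)(1/n)\big]-\mathrm{Breg}_f\big(u(I)\|a_m(I)\big)+\sum_{t\le m}\Psi^G_{p_t}(v_t).$$

*Proof.* Define $\Phi_0$ using $a_0=a_1$. By symmetry, its minimizer is $p_1$.

If $a_t(i)\ne a_{t-1}(i)$, then $a_t(i)=p_t(i)<a_{t-1}(i)$. In that case $f_{a_t(i)}$ and $f_{a_{t-1}(i)}$ both have the value and derivative of $f$ at $p_t(i)$. Therefore $\Phi_t(y)-v_t^\top y$ and $\Phi_{t-1}(y)$ have the same value and gradient at $y=p_t$. This gradient is a multiple of $\mathbf 1$, because $p_t$ is an interior minimizer of $\Phi_{t-1}$.

Each $f_a$ is convex, so for $y\in\Delta_n$,
$$\Phi_t(y)\ge\Phi_{t-1}(p_t)+v_t^\top y+\mathrm{Breg}_G(y\|p_t)\ge\Phi_{t-1}(p_t)+v_t^\top p_t-\Psi^G_{p_t}(v_t).$$
Take $y=p_{t+1}$, sum over $t\le m$, and use $\Phi_m(p_{m+1})\le\Phi_m(u)$. To bound $\Phi_m(u)$, use $f_a\le f$ in the coordinates $i\neq I$. In coordinate $I$ we have $u(I)\ge 1/n\ge a_m(I)$, and $f_a(x)=f(x)-\mathrm{Breg}_f(x\|a)$ for $x\ge a$. ∎

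We write $\rho_t(i)=1/a_t(i)=\max_{j\le t}1/p_j(i)$. This process is predictable and non-decreasing.

## 6 Bandit regret upper-bounds

In this section $q\in(1,2]$, and we prove (3) for each type of adversary.

### 6.1 Committed Adversaries

Run ordinary FTRL with the regularizer $F/r$, and apply (4) with $z_t=l_t$. Since $I$ is drawn in advance, $\mathbb EM(I)=0$. Lemma 6 with $f=0$ and Lemma 5(b) give
$$\mathbb E\sum_t\tilde l_t^\top(p_t-u)\le\frac{(n-1)\Lambda}{r^2}+\frac{\mathbb EL_q}q.$$
This is (3) with $\tau=1/r$.

### 6.2 The Regret of Algorithm 1

Assume that $T/n$ is so large that $H\ge2$ and $\epsilon\le1/H$.

**Truncation.** Setting to zero every entry with $|l_t(i)|>H$ changes the regret by at most $H^{1-q}L_q$, which is negligible. It preserves the type of the adversary and does not increase $L_q$. So we may assume that $|l_t(i)|\le H$. Then $L_2\le HL_q$, and hence $L_2/H^2$ is negligible.

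**Phase 2.** Condition on the history up to a round $\sigma<T$, and apply (4) to the remaining losses. Let $\rho(i)$ be the final value of $\rho_t(i)$ in this phase.

In Lemma 6, the first sum equals $2H^2F(u)\le H^2n\Lambda$. By Lemma 5(a), the stability terms contribute at most $\mathbb EL_2/(4H^2)$. By (2) with $h=2$, and since $u(I)\ge1/2$, the Bregman term is at least $H^2(\rho(I)/4-1)$. Moreover,
$$(1-\epsilon)M(I)-\frac{H^2\rho(I)}4\le\sum_i\frac{M(i)^2}{H^2\rho(i)}.$$
The $t$-th increment of $M(i)$ has conditional variance at most $l_t(i)^2\rho_t(i)$. As $\rho_t(i)$ is predictable and non-decreasing, induction on $t$ gives $\mathbb E[M(i)^2/\rho(i)]\le\mathbb E\sum_tl_t(i)^2$.

Apart from negligible terms, Phase 2 therefore contributes at most
$$2H^2n\Lambda\,\mathbb P(\sigma<T)+2\,\mathbb EL_2/H^2.$$
Markov's inequality gives $\mathbb P(\sigma<T)\le\mathbb EL_2/V$, and $V=H^4n\Lambda$. So all of Phase 2 is negligible.

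**Phase 1.** For $t\le\sigma$, call the entry $(t,i)$ a *spike* if $l_t(i)^2>Vp_t(i)$. Pulling a spike ends the phase. Let $s_t$ be $l_t$ with its spikes set to zero, and let $s_t=0$ for $t>\sigma$. Define
$$Y(i)=\sum_{t\le\sigma}|l_t(i)|\,\mathbb I\{(t,i)\text{ is a spike and }i_t\ne i\},\qquad\rho(i)=\rho_\sigma(i).$$
At most one spike is pulled, so the regret in Phase 1 is at most
$$\sum_{t\le\sigma}\big(s_t(i_t)-s_t(I)\big)+Y(I)+H.$$
Apply (4) with $z_t=s_t$. We have $\tilde s_t=\tilde l_t$ for $t<\sigma$, so Lemma 6 applies with $v_t=\tilde s_t$ and $m=\sigma$. We bound its three terms.

- The first sum is at most $\tau'(n-1)\Lambda/r+4Kn$. This is $\tau(n-1)\Lambda/r$ plus a negligible amount, because $K=\Lambda/H$.
- We have $|s_t(i)|\le\sqrt{Vp_t(i)}\le\frac12K\sqrt{np_t(i)}$. By Lemma 5(c), the stability terms contribute at most $2\,\mathbb EL_2/K$, which is negligible.
- Write $\rho=\rho(I)$. By (2) with $h=H$, and since $u(I)\ge1-1/H$, the Bregman term is
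$$\tau'd\big(u(I)\rho\big)+K\sqrt n\Big(u(I)\sqrt\rho+\rho^{-1/2}-2\sqrt{u(I)}\Big)\ge\tau\rho+\frac\rho H+\frac K2\sqrt{n\rho}-\tau'\log H-2K\sqrt n.$$

It remains to control $M(I)$. For $b,c>0$ we have $(x-b-c)_+\le x^4/(bc^2)$. Hence
$$(1-\epsilon)M(I)-\frac{\rho(I)}H-\frac K2\sqrt{n\rho(I)}\le\frac{4H}{K^2n}\sum_i\frac{M(i)^4}{\rho(i)^2}.$$
By Lemma 10 in Appendix A, the right side has expectation $O\big(HV/(K^2n)\big)\,\mathbb EL_2=O(H^{-3})\,\mathbb EL_2$. This is negligible too.

We conclude that, for every type of adversary,
$$R_T\le\frac{\tau(n-1)\Lambda}r+\mathbb E\big[Y(I)-\tau\rho(I)\big]+\text{negligible}. \tag{6}$$
The type of adversary matters only for the middle term.

### 6.3 Oblivious Adversaries

**Lemma 7.** *For a fixed loss sequence and a fixed arm $i$,*
$$\mathbb EY(i)\le\frac{L_q}q+\frac{\mathbb E\rho(i)}{r^2}.$$

*Proof.* Consider an auxiliary run of Phase 1 with one change: whenever $(t,i)$ is a spike, the arm is drawn from $p_t$ conditioned on being different from $i$. Let $t_1<\dots<t_k$ be these rounds. In the auxiliary run, put
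$$m_j=|l_{t_j}(i)|,\qquad\pi_j=p_{t_j}(i),\qquad b_j=\rho_{t_j}(i),\qquad w_j=\prod_{h\le j}(1-\pi_h),$$
with $b_0=0$ and $w_0=1$.

The true run can be generated from the auxiliary one. At each $t_j$, toss a fresh coin with heads probability $\pi_j$. Follow the auxiliary run until the first head, and in that round pull $i$, which ends the phase. The true run reaches round $t_j$ with probability $w_{j-1}$, and passes it without pulling $i$ with probability $w_j$. Writing $\mathbb E'$ for expectation given the auxiliary run, we get
$$\mathbb E'Y(i)=\sum_jm_jw_j,\qquad\mathbb E'\rho(i)\ge\sum_j(b_j-b_{j-1})w_{j-1}.$$

By convexity and $\pi_j\ge1/b_j$, we have $w_{j-1}^r-w_j^r\ge rw_j^{r-1}w_{j-1}\pi_j\ge rw_j^r/b_j$. The sequence $b_j$ is non-decreasing, so summation by parts gives
$$\sum_jw_j^r\le\frac1r\sum_jb_j(w_{j-1}^r-w_j^r)\le\frac1r\sum_j(b_j-b_{j-1})w_{j-1}^r\le\frac{\mathbb E'\rho(i)}r.$$
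Finally, $m_jw_j\le m_j^q/q+w_j^r/r$, and $\sum_jm_j^q\le L_q$ because the losses are fixed. ∎

Condition on the adversary's draw and take $i=I$. Then (6) gives (3) with $\tau=1/r^2$.

### 6.4 Adaptive Adversaries

**Lemma 8.** *Let $\tau=q-1$. For every adaptive adversary and every arm $i$,*
$$\mathbb E\big(Y(i)-\tau\rho(i)\big)_+\le\frac1q\,\mathbb E\sum_t|l_t(i)|^q.$$

*Proof.* Define
$$\omega(y)=\begin{cases}(y/\tau)^q/r,&0\le y\le\tau,\\ y-\tau+1/r,&y\ge\tau.\end{cases}$$
Since $\tau=q/r$, we have $\omega'(y)=\min(1,(y/\tau)^{q-1})$. Thus $\omega$ is convex and
$$\omega(y)-(y-\tau)_+=\omega'(y)^r/r. \tag{7}$$
As $\omega(0)=0$, the quantity $\rho\,\omega(Y/\rho)$ is non-increasing in $\rho$.

Let $Y_t$ be the part of $Y(i)$ accumulated in rounds $1,\dots,t$, and write $\rho_t=\rho_t(i)$. Put $X_0=0$ and, for $t\le\sigma$, put $X_t=\rho_t\,\omega(Y_t/\rho_t)$, with one exception: if a spike of arm $i$ is pulled in round $t$, put $X_t=(Y_t-\tau\rho_t)_+$. The exception can occur only for $t=\sigma$. By (7), $X_\sigma\ge(Y(i)-\tau\rho(i))_+$.

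If $(t,i)$ is not a spike, then $X_t\le X_{t-1}$. Otherwise let $m=|l_t(i)|$, $p=p_t(i)$ and $y=(Y_{t-1}+m)/\rho_t$. Then
$$\begin{aligned}\mathbb E[X_t\mid\mathcal F_t]&\le(1-p)\rho_t\,\omega(y)+p\rho_t(y-\tau)_+\\&\le\rho_t\,\omega(y)-\omega'(y)^r/r\\&\le X_{t-1}+m\,\omega'(y)-\omega'(y)^r/r\\&\le X_{t-1}+m^q/q.\end{aligned}$$
The second line uses (7) and $p\rho_t\ge1$. The third uses convexity and the monotonicity in $\rho$. The fourth is Young's inequality. Sum over $t\le\sigma$. ∎

Summing over arms gives $\mathbb E[Y(I)-\tau\rho(I)]\le\mathbb EL_q/q$, however $I$ is chosen. So (6) gives (3) with $\tau=q-1$. This completes the upper bounds of Theorem 1.

## 7 Bandit regret lower-bounds

We prove that $N_q(n,T)\ge(\tau-o(1))(n-1)\Lambda$. The argument is valid for every $q>1$.

Fix $\tau_0\in(0,\tau)$ and $\zeta\in(0,1)$. In this section, constants and $o(1)$ terms may depend on them. Suppose that a player guarantees $R_T\le A+\mathbb EL_q/q$. We may assume $A\le\tau n\Lambda$, since otherwise there is nothing to prove.

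Let $\delta=(n/T)^{1/q}$. The *base run* is the game against the losses $l_t=-\delta\mathbf 1^1$ with $I=1$. Here $L_q=n$, so
$$\delta\sum_t\mathbb P(i_t\ne1)\le A+n. \tag{8}$$
Let $t_0=\lceil n\Lambda^2/\delta\rceil$ and $t_{j+1}=\lceil(1+\zeta)t_j\rceil$. The intervals $(t_j,t_{j+1}]$ contained in $[1,T]$ are called *blocks*. Since $\log(T/t_0)=(1-o(1))\Lambda/r$, there are at least $(1-o(1))\Lambda/(r\zeta)$ blocks.

For a given block, let $b$ be its length and let $x$ be $\delta$ times the index of its last round. Thus $x$ is the total gain of arm 1 by the end of the block, and
$$x\ge n\Lambda^2,\qquad\delta b\ge\frac{\zeta x}{1+\zeta}.$$

**Lemma 9.** *If $T/n$ is large enough, then in the base run every arm $i\ne1$ is pulled at least $\tau_0b/x$ times in expectation in every block.*

By this lemma, each pair of an arm $i\neq 1$ and a block contributes at least $\tau_0\zeta/(1+\zeta)$ to the left side of (8). Hence
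$$rA\ge(1-o(1))\frac{\tau_0}{1+\zeta}(n-1)\Lambda.$$
Letting $\tau_0\uparrow\tau$ and $\zeta\downarrow0$ completes the proof of Theorem 1.

To prove Lemma 9, suppose that it fails for some arm $i$ and some block. We construct an adversary of the required type with
$$R_T-\mathbb EL_q/q\ge cx-n-1 \tag{9}$$
for a constant $c>0$. As $x\ge n\Lambda^2$, this contradicts $A\le\tau n\Lambda$.

Each adversary below uses the base losses until the block ends, and zero losses afterwards. It also places *prizes* in some rounds of the block, where a prize of size $m\le1$ means $l_t(i)=-m$. If $Y$ is the total size of the prizes that are not pulled, the regret against arm $i$ is at least $Y-x$. We couple the game to the base run by giving the player the same random seed. The two runs agree until a prize is pulled.

Below, $U$ is a large constant, fixed before $T/n\to\infty$.

### 7.1 Oblivious and Committed Adversaries

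Let $p=\tau_0/x$, $\beta=\sqrt\delta$ and $k=\lceil U/(\beta p)\rceil$. Then $p\to0$, $\beta\to0$ and $k/b=O(\sqrt\delta)\to0$.

The adversary sets $I=i$ and picks a window of $k$ consecutive rounds uniformly within the block. In the $j$-th round of the window it places, independently with probability $\beta$, a prize of size $m_j$.

In the base run, the $j$-th round of the window is a pull of $i$ with probability at most $bp/(b-k+1)=(1+o(1))p$. Let $C_j$ be the number of pulls of $i$ in the first $j-1$ rounds of the window in the base run. Let $P_j$ be the probability that no prize is pulled in those rounds. By Jensen's inequality, uniformly in $j\le k$,
$$P_j=\mathbb E(1-\beta)^{C_j}\ge(1-\beta)^{\mathbb EC_j}\ge e^{-\beta pj}-o(1).$$
With probability at least $\beta(P_j-2p)$, the $j$-th prize is placed, and neither it nor an earlier prize is pulled.

**Oblivious case.** Take $m_j=e^{-(r-1)\beta pj}$, so that $m_j^q=e^{-r\beta pj}$. We have $\mathbb EL_q\le n+\beta\sum_jm_j^q$. Passing to a Riemann integral gives
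$$R_T-\frac{\mathbb EL_q}q\ge\beta\sum_{j\le k}\Big(\frac{e^{-r\beta pj}}r-o(1)\Big)-x-n=\frac x{\tau_0}\Big(\frac{1-e^{-rU}}{r^2}-o(1)\Big)-x-n.$$
Since $\tau_0<1/r^2$, a large $U$ gives (9).

**Committed case.** Take $m_j=1$, and stop placing prizes once one has been pulled. Now $\mathbb EL_q\le n+\beta\sum_jP_j$, so
$$R_T-\frac{\mathbb EL_q}q\ge\beta\sum_{j\le k}\Big(\frac{P_j}r-2p\Big)-x-n\ge\frac x{\tau_0}\Big(\frac{1-e^{-U}}r-o(1)\Big)-x-n.$$
Since $\tau_0<1/r$, a large $U$ gives (9).

### 7.2 Adaptive Adversaries

Fix $\tau_1\in(\tau_0,q-1)$, and let $p=\tau_1/x$, $h=\lceil U/p\rceil$ and $k=\lceil2U/p\rceil$.

**Quiet rounds.** In the base run let $\pi_t=\mathbb P(i_t=i\mid i_1,\dots,i_{t-1})$. The adversary can compute this from the past arms. Call a round of the block *quiet* if $\pi_t\le p$. By Markov's inequality, the expected number of quiet rounds is at least $(1-\tau_0/\tau_1)b$.

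*Mark* a quiet round if $i$ is pulled in it. If $i$ is not pulled, mark the round with probability $(p-\pi_t)/(1-\pi_t)$, using the adversary's private coins. Given all earlier arms and marks, each quiet round is then marked with probability exactly $p$.

After the last quiet round, append fictitious rounds that are marked independently with probability $p$. Split the resulting sequence into consecutive *groups* of $k$ rounds. A group is *started* if its first round is real. Conditionally on being started, a group has independent Bernoulli$(p)$ marks.

**The adversary.** It picks a group index $\gamma$ uniformly from $1,\dots,J$, where $J=\lceil b/k\rceil$. In the $j$-th round of that group, if that round is real, it places a prize of size
$$m_j=\min\big(1,e^{(r-1)(jp-U)}\big).$$
It does so up to and including the first marked round of the group. At the end it names the better of arms $1$ and $i$.

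Let $Y$ now be the total size of the prizes in unmarked rounds. At most one prize is pulled, so the regret against arm 1 is at least $-1$. The regret is therefore at least $(Y-x)_+-1$. Put
$$Z_\gamma=(Y-x)_+-\frac1q\sum_{j\text{ placed}}m_j^q.$$
This is a function of the base run and its marks, and it is zero if the group is not started. We have
$$R_T-\frac{\mathbb EL_q}q\ge\frac1J\sum_{\gamma\le J}\mathbb EZ_\gamma-n-1.$$

**The value of a group.** Let $z$ be the mean that $Z_\gamma$ would have for a started group if its fictitious rounds were real. Bound $(Y-x)_+$ below by $Y-x$ when the first $h$ rounds are unmarked, and by $0$ otherwise. This gives
$$z\ge\sum_{j\le k}m_j(1-p)^{\max(j,h)}-x(1-p)^h-\frac1q\sum_{j\le k}m_j^q(1-p)^{j-1}.$$
Passing to Riemann integrals,
$$pe^Uz\ge\frac1r\int_0^Ue^{(r-1)(v-U)}\,dv+\frac1r\int_U^{2U}e^{U-v}\,dv-\tau_1-o(1).$$
As $U\to\infty$, the first two terms tend to $\frac1{r(r-1)}+\frac1r=q-1>\tau_1$. So for a large fixed $U$ we have $z\ge c_1x$ with a constant $c_1>0$.

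**Averaging over groups.** At most one started group contains fictitious rounds, and $|Z_\gamma|\le k$ whether or not they are counted. The expected number of started groups is at least $(1-\tau_0/\tau_1)b/k$. Hence
$$\sum_{\gamma\le J}\mathbb EZ_\gamma\ge c_1x\Big(1-\frac{\tau_0}{\tau_1}\Big)\frac bk-2k.$$
Since $k=O(x)$ and $b/k\to\infty$, dividing by $J$ gives (9). This proves Lemma 9. ∎

## Appendix A. A fourth moment estimate

We use the Burkholder–Rosenthal inequality (Burkholder, 1973, Theorem 21.1). It gives an absolute constant $C_0$ such that martingale differences $\xi_t$ with conditional variances $\nu_t$ satisfy
$$\mathbb E\max_m\Big|\sum_{t\le m}\xi_t\Big|^4\le C_0\Big(\mathbb E\Big(\sum_t\nu_t\Big)^2+\sum_t\mathbb E\xi_t^4\Big).$$

**Lemma 10.** *In Phase 1, for every arm $i$, the sum $M(i)=\sum_{t\le\sigma}(\tilde s_t(i)-s_t(i))$ satisfies*
$$\mathbb E\big[M(i)^4/\rho(i)^2\big]\le80\,C_0V\,\mathbb E\sum_tl_t(i)^2.$$

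*Proof.* Let $\xi_t=(\tilde s_t(i)-s_t(i))/\sqrt{\rho_t(i)}$ for $t\le\sigma$, and $\xi_t=0$ afterwards. Let $w_t=s_t(i)^2$ and $W=\sum_tw_t$. The $\xi_t$ are martingale differences with $\nu_t\le w_t$ and $|\xi_t|\le|s_t(i)|/\sqrt{p_t(i)}\le\sqrt V$. In particular, $\sum_t\mathbb E\xi_t^4\le V\,\mathbb EW$.

Next,
$$\mathbb E\Big[\sum_{j\ge t}w_j\,\Big|\,\mathcal F_t\Big]=\mathbb E\Big[\sum_{t\le j\le\sigma}\frac{w_j\,\mathbb I\{i_j=i\}}{p_j(i)}\,\Big|\,\mathcal F_t\Big]\le2V.$$
Indeed, the terms with $j<\sigma$ sum to at most $V$ by the stopping rule. The term with $j=\sigma$ is at most $V$ because spikes have been removed. It follows that
$$\mathbb EW^2\le2\,\mathbb E\sum_tw_t\sum_{j\ge t}w_j\le4V\,\mathbb EW.$$

Finally, $M(i)=\sum_{t\le\sigma}\sqrt{\rho_t(i)}\,\xi_t$ with $\rho_t(i)$ non-decreasing. Summation by parts gives $|M(i)|\le2\sqrt{\rho(i)}\max_m|\sum_{t\le m}\xi_t|$. Combine these bounds with the Burkholder–Rosenthal inequality. ∎

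## Appendix B. Minimax regret under a moment constraint

*Proof of Theorem 2.* For the upper bound, use (1) with $\mathbb EL_q\le nT$ and $\eta=(N/(nT))^{1/q}$. This gives $R_T\le N^{1/r}(nT)^{1/q}$, and Theorem 1 applies.

The proof of the lower bound is valid for every $q>1$. Fix a player. For $b\in[0,\infty)^T$, let $\varphi(b)$ be the supremum of $R_T$ over adversaries of the given type with $\mathbb E\|l_t\|_q^q\le b_t$ for all $t$. The function $\varphi$ is finite and non-decreasing. It is concave, because a mixture of two adversaries of one type has that type.

Let $\mu\ge0$ be a supergradient of $\varphi$ at $(n,\dots,n)$, and let $\bar\mu=\frac1T\sum_t\mu_t$. Then every adversary of the given type satisfies
$$R_T\le A+\sum_t\mu_t\,\mathbb E\|l_t\|_q^q,\qquad\text{where }A=\varphi(n,\dots,n)-nT\bar\mu.$$

Fix $\zeta\in(0,1)$ and take any $\eta>0$ with $\eta^{q-1}/q\ge(1+\zeta)\bar\mu$. By Markov's inequality, at least $T'=\lceil\zeta T/2\rceil$ rounds have $\mu_t\le\eta^{q-1}/q$. Keep $T'$ of them, and simulate zero losses in all the other rounds. This yields a player for horizon $T'$ that satisfies (1) with $N=r\eta A$. Thus $r\eta A\ge N_q(n,T')$.

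For large $T/n$, Section 7 gives $N_q(n,T')>0$. So $\bar\mu>0$, since otherwise we could let $\eta\to0$. Choose $\eta$ with $\eta^{q-1}/q=(1+\zeta)\bar\mu$. By Young's inequality,
$$\varphi(n,\dots,n)=A+nT\bar\mu\ge\frac{N_q(n,T')}{r\eta}+\frac{nT\eta^{q-1}}{q(1+\zeta)}\ge\frac{N_q(n,T')^{1/r}(nT)^{1/q}}{1+\zeta}.$$
Since $\log(T'/n)=(1+o(1))\Lambda$, the bound of Section 7 and the limit $\zeta\downarrow0$ give the claim.

For oblivious adversaries under the entrywise constraint, let the player first relabel the arms by a secret uniform permutation. Suppose an oblivious adversary satisfies $\mathbb E\|l_t\|_q^q\le n$. Its losses are independent of the permutation, so each relabeled entry has $q$-th moment at most $1$. The two constraints therefore have the same minimax regret. ∎

## Appendix C. More than two moments

*Proof of Theorem 3.* The lower bound $\Omega(\sqrt{nT})$ already holds for losses in $[0,1]$ when $T\ge n$ (Auer et al., 2002, Theorem 5.1). The lower bound $\Omega_q(nT^{1/q}\Lambda^{1/r})$ was proved in Section 7 and Appendix B.

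For the upper bound, let $\alpha=2/q$, $H=(T/\Lambda)^{1/q}$ and $K=\sqrt{Tn^{2\alpha-1}}$. Replace losses of absolute value above $H$ by zero, at an expected cost of at most $H^{1-q}nT$. Run ordinary FTRL with $g(x)=-2H\log x-Kx^\alpha$.

For $|z|\le H$, the concave function $y\mapsto z(p-y)/p-\mathrm{Breg}_g(y\|p)$ has non-positive derivative at $y=2p$. So we may restrict its supremum to $(0,2p]$, where $g''\ge K\alpha(1-\alpha)(2p)^{\alpha-2}$. Hence the expected stability term in round $t$ is at most
$$\frac{C_q}K\,\mathbb E\sum_ip_t(i)^{1-\alpha}l_t(i)^2\le\frac{C_q}K\,\mathbb E\|l_t\|_q^2\le\frac{C_qn^\alpha}K,$$
by the inequalities of Hölder and Jensen. Here $C_q$ depends only on $q$.

Since $\mathbb EM(I)=0$, combining (4), (5) and Lemma 6 gives
$$R_T\le2Hn\Lambda+Kn^{1-\alpha}+\frac{C_qTn^\alpha}K+H^{1-q}nT+2nT^{1/q}=O_q\big(\sqrt{nT}+nT^{1/q}\Lambda^{1/r}\big).\qquad∎$$
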